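# Optimal Universal Kernels and Sample Complexity for Euclidean Kernels on the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kothari and Livni showed that one kernel on $\{0,1\}^n$ expresses the classifiers of all Euclidean kernels, at the price of a factor $O(n^{3/2})$ in the norm. We prove that the best possible factor is exactly $(1-\cos\frac{\pi}{n+2})^{-1/2}$. If a uniform error $\eta$ is allowed, the best factor is $\Theta(\sqrt{n\min\{n,\log(1/\eta)\}})$. Both are attained by efficiently computable kernels.

We also determine the sample complexity of learning these classifiers with norm bound $B$. It is $\Theta(nB^2/\epsilon^2)$ in the worst case over convex $1$-Lipschitz losses, and $\tilde\Theta((nB+B^2)/\epsilon^2)$ for the hinge loss. Both rates are achieved in polynomial time.

## 1 Introduction

A kernel method succeeds when the target has small norm in the Hilbert space of the chosen kernel. Multiple Kernel Learning (MKL) lets the data choose that kernel from a family. This raises two questions: how much more can the family express than a single kernel, and how many examples does the choice cost?

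Kothari and Livni [KL] studied these questions for *Euclidean kernels*, whose values are determined by the norms and the inner product of their arguments. Polynomial and radial kernels are examples. Their main theorem gives one kernel on the hypercube whose ball of radius $O(n^{3/2}B)$ contains the ball of radius $B$ of every Euclidean kernel. The union of these balls can therefore be learned from $O(n^3B^2/\epsilon^2)$ examples.

Our main result is the sharp form of this theorem. We compute the optimal loss in norm for every $n$. We then show that most of this loss comes from insisting on exact representation. For any fixed uniform error the loss drops from order $n$ to order $\sqrt n$, and we determine the whole tradeoff. One fixed kernel thus learns the class from a number of examples linear in $n$.

We extend the result in two directions. Optimizing over the kernel gives the optimal sample complexity for convex Lipschitz losses, with no logarithmic factors. For classification, the same algorithm needs polynomially fewer examples than this worst case.

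### 1.1 Related Work

The closest work is [KL], and we know of no later improvement of its bounds. Besides the theorem above, it gives an MKL algorithm using $O(nB^2\log n/\epsilon^3)$ examples.

Some slack in these bounds is easy to remove. Normalizing the direct sum on layer $p$ by $(p+1)^{-1/2}$, as the overview in [KL] suggests, gives a factor $O(n)$. Norm-constrained risk minimization, combined with the Rademacher bound of [KL], saves a factor $1/\epsilon$. Also, the pseudo-dimension bound of Srebro and Ben-David [SB] applies to margin classification, here with dimension $O(n^3)$. We count all of these as known. The table takes the Lipschitz constant to be $1$.

| | Stated in [KL] | Follows from earlier work | This paper |
|---|---|---|---|
| Norm factor, exact | $O(n^{3/2})$ | $O(n)$ | $(1-\cos\frac\pi{n+2})^{-1/2}$ |
| Norm factor, fixed error | $O(n^{3/2})$ | $O(n)$ | $\Theta(\sqrt n)$ |
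| Examples, general loss | $O(nB^2\log n/\epsilon^3)$ | $O(nB^2\log n/\epsilon^2)$ | $\Theta(nB^2/\epsilon^2)$ |
| Examples, classification | as above | $\tilde O(\min\{nB^2,n^3+B^2\}/\epsilon^2)$ | $\tilde\Theta((nB+B^2)/\epsilon^2)$ |

The logarithm in the MKL bound comes from Cortes, Mohri and Rostamizadeh [CMR] and is necessary for general base kernels. We remove it by chaining a Rademacher chaos, an approach to kernel learning due to Ying and Campbell [YC]. Approximate notions of margin complexity are studied in general in [KMS].

The use of the Johnson scheme for this problem is due to [KL]. To treat all layers together we use Schrijver's block diagonalization of the Terwilliger algebra [Sch, Val]. Our separation of even and odd degrees has a counterpart in the study of spherical means on the cube [HKS, Ły].

## 2 Problem Setup and Notations

Let $\mathcal X_n=\{0,1\}^n$ with $n\ge1$, and identify points with subsets of $[n]$. Write $S_p=\{x:|x|=p\}$ and $h(p)=\min\{p,n-p\}$. For $\alpha\in\mathbb R^{\mathcal X_n}$, let $\alpha_p$ be its restriction to $S_p$. We write $(a)_j=a(a-1)\cdots(a-j+1)$. Logarithms are natural and implicit constants are absolute.

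A *kernel* is a positive semidefinite matrix $K$ indexed by $\mathcal X_n$. It is *normalized* if its diagonal entries are at most $1$. Put $K[\alpha]=\alpha^\top K\alpha$. The ball of radius $B$ in the RKHS of $K$, viewed as a set of functions, is denoted $H_K(B)$. Its support function is

$$\max_{f\in H_K(B)}\langle f,\alpha\rangle=B\sqrt{K[\alpha]}.\tag{1}$$

**Definition 1 (Euclidean separators [KL]).** A normalized kernel is *Euclidean* if $K(x,y)$ depends only on $|x|$, $|y|$ and $\langle x,y\rangle$. Let $\mathcal K_n$ be the set of these kernels, and let $\mathcal J_n(B)=\bigcup_{K\in\mathcal K_n}H_K(B)$.

Every $f:\mathcal X_n\to[-B,B]$ that depends only on $|x|$ lies in $\mathcal J_n(B)$, as the kernel $ff^\top/B^2$ shows.

**Definition 2 (Universal constant).** For $\eta\ge0$, let $\kappa_n(\eta)$ be the least $\kappa$ for which some normalized kernel $U$, not necessarily Euclidean, satisfies

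$$\mathcal J_n(B)\subseteq H_U(\kappa B)+\{g:\|g\|_\infty\le\eta B\}\qquad\text{for all }B>0.$$

Losses $\ell(z,y)$ are convex and $L$-Lipschitz in $z$. The risk and empirical risk are $\mathcal L_{\mathcal D}$ and $\mathcal L_S$. To *learn* $\mathcal F$ is to output, for every distribution $\mathcal D$ and with probability at least $2/3$, a function of risk at most $\inf_{f\in\mathcal F}\mathcal L_{\mathcal D}(f)+\epsilon$. The learner is *proper* if its output lies in $\mathcal F$.

We assume $\epsilon\le LB$, since otherwise the zero function suffices. Running times count operations on real numbers and evaluations of the loss and its subgradient.

## 3 Main Results

Our first theorem, proved in Appendix A, determines the universal constant.

**Theorem 1.** *For every $n\ge1$:*

*(a) $\kappa_n(0)=\left(1-\cos\frac{\pi}{n+2}\right)^{-1/2}$, which is asymptotic to $\sqrt2\,n/\pi$.*

*(b) Uniformly in $0<\eta\le1/2$,*

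$$\kappa_n(\eta)=\Theta\left(\sqrt{n\min\{n,\log(1/\eta)\}}\right).$$

*The upper bounds are attained by Euclidean kernels that can be evaluated in time $O(n)$ after preprocessing. The preprocessing takes time $O(n^4)$ in (a) and $\mathrm{poly}(n)$ in (b).*

### 3.1 Corollaries and Improvements

#### 3.1.1 Learning with a single kernel

A uniform error $\eta B$ changes the risk by at most $L\eta B$. Taking $\eta=\epsilon/(2LB)$ and applying Fact 2 below gives the following.

**Corollary 1.** *Stochastic gradient descent with one kernel, chosen before seeing the data, efficiently learns $\mathcal J_n(B)$ from*

$$O\left(\frac{nL^2B^2}{\epsilon^2}\min\Big\{n,\log\frac{2LB}{\epsilon}\Big\}\right)$$

*examples.*

#### 3.1.2 Optimal sample complexity through MKL

Learning the kernel removes the last factor. Define the *effective number of layers* by

$$N(\mathcal D)=\Big(\sum_{p=0}^n\sqrt{\Pr_{\mathcal D}[x\in S_p]}\Big)^2\le n+1.$$

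**Theorem 2.** *There is a proper polynomial-time learner for $\mathcal J_n(B)$ that has excess risk at most $\epsilon$, with probability at least $1-\delta$, given*

$$O\left(\frac{L^2B^2\,(N(\mathcal D)+\log(1/\delta))}{\epsilon^2}\right)$$

*examples. In particular, $O(nL^2B^2/\epsilon^2)$ examples suffice for learning. Conversely, for the loss $L|z-By|-LB$ with $y\in\{\pm1\}$ and $\epsilon\le LB/20$, every learner needs $\Omega(nL^2B^2/\epsilon^2)$ examples.*

On a single layer the bound does not depend on $n$. The proof is in Appendix B.

#### 3.1.3 Fewer examples for classification

The hard loss in Theorem 2 rewards predictions of size $B$. The hinge loss $\max\{0,1-yz\}$, with $y\in\{\pm1\}$, rewards predictions only up to size $1$. This changes the rate, as we prove in Appendix C.

**Theorem 3.** *Let $B\ge1$ and $\epsilon\le1/20$. Under the hinge loss, $\mathcal J_n(B)$ is learnable in polynomial time from*

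$$O\left(\frac{nB\log(2nB)+B^2\log^3(1/\epsilon)}{\epsilon^2}\right)$$

*examples. If $B\le2^{n/2}$, every learner needs $\Omega((nB+B^2)/\epsilon^2)$ examples.*

We leave open whether the logarithms in Theorem 3 are needed.

## 4 Technical Overview

**Exact containment.** By duality, a universal kernel is a quadratic form that dominates every Euclidean kernel. Symmetry reduces its construction to choosing a weight for each degree $j$ and layer $p$. The resulting optimization problem has a trigonometric solution.

**Approximate containment.** The exact kernel pays for each degree separately, and for correlation between every pair of layers. Two estimates reduce these costs. First, the basic kernels $\phi_j$ vary smoothly along degrees of one parity. Hence $O(k)$ degrees control all degrees between $j$ and $2j$, up to error $2^{-\Omega(k)}$. Second, at degree $j$ a layer has correlation above $e^{-k}$ with only $O(kn/j)$ other layers. Summing over scales gives $\kappa^2=O(nk)$. For the lower bound we isolate individual low degrees by polynomials in a random walk.

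**Removing the logarithm.** Along each parity, $j\mapsto\phi_j(x,y)$ has total variation at most $3$ on every layer. Chaining then replaces the union bound over degrees.

**Classification.** We bound the size of a shattered set by testing it against a Gaussian vector. Its covariance is chosen so that all the forms $\phi_j$ are well concentrated at once.

## 5 Background

### 5.1 Johnson Scheme

For $0\le j\le n/2$, a *$j$-matching* is a sequence $\pi=(a_1,b_1,\dots,a_j,b_j)$ of distinct coordinates. Set $\chi_\pi(x)=\prod_{i\le j}(x_{a_i}-x_{b_i})$.

**Fact 1** (see [Fil] and [Val, §4]). *For $j\le h(p)$, let $V_{j,p}$ be spanned by the restrictions to $S_p$ of the $\chi_\pi$, over all $j$-matchings. Then $\mathbb R^{S_p}$ is the orthogonal sum of these spaces. Under coordinate permutations, $V_{j,p}$ is the absolutely irreducible representation of shape $(n-j,j)$. The Laplacian of the Johnson graph, which joins points of $S_p$ at Hamming distance $2$, acts on $V_{j,p}$ by the scalar $j(n+1-j)$.*

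For $x\in S_p$, the vector $(\chi_\pi(x))_\pi$ has $2^j(p)_j(n-p)_j$ nonzero entries, all $\pm1$. Let $\psi_j(x)$ be this vector scaled to unit length, or $0$ if $j>h(p)$. Define

$$\phi_j(x,y)=\langle\psi_j(x),\psi_j(y)\rangle,\qquad v_{j,p}=v_{j,p}(\alpha)=\sum_{x\in S_p}\alpha(x)\psi_j(x),\qquad I_j=\{j,\dots,n-j\}.$$

Let $x\in S_p$ and $y\in S_q$, with $p,q\in I_j$ and $t=\langle x,y\rangle$. Counting matchings by the number $i$ of pairs that join $x\setminus y$ to $y\setminus x$ gives

$$\phi_j(x,y)=\frac{\sum_{i=0}^j(-1)^i\binom ji(p-t)_i(q-t)_i(t)_{j-i}(n-p-q+t)_{j-i}}{\sqrt{(p)_j(n-p)_j(q)_j(n-q)_j}}.\tag{2}$$

Next let $p\le q$ lie in $I_j$, let $x\in S_q$, and let $y$ be a uniform $p$-subset of $x$. Then $\mathbb E\chi_\pi(y)=\chi_\pi(x)(p)_j/(q)_j$. Indeed, both sides vanish if some pair lies inside $x$ (by symmetry) or outside $x$. Otherwise $\chi_\pi(y)=\chi_\pi(x)$ when $y$ contains the $j$ endpoints in $x$, and $\chi_\pi(y)=0$ when it does not. After normalization,

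$$\mathbb E\,\psi_j(y)=\gamma_j(p,q)\,\psi_j(x),\qquad\gamma_j(p,q)^2=\prod_{l=0}^{j-1}\frac{(p-l)(n-q-l)}{(q-l)(n-p-l)}.\tag{3}$$

The next lemma is Schrijver's block diagonalization in this normalization.

**Lemma 1.** *The Euclidean kernels are exactly the forms*

$$K_M[\alpha]=\sum_j\sum_{p,q\in I_j}M_j(p,q)\langle v_{j,p},v_{j,q}\rangle$$

*with $M_j\succeq0$ and $\sum_{j\le h(p)}M_j(p,p)\le1$ for all $p$. The last sum is the diagonal value of $K_M$ on $S_p$. Moreover, $\sum_j\|v_{j,p}\|^2\ge\|\alpha_p\|_2^2$.*

*Proof.* For $p\in I_j$, the map $\alpha_p\mapsto v_{j,p}$ commutes with permutations and has null space $V_{j,p}^\perp$. Its image $\operatorname{span}\psi_j(S_p)$ is therefore irreducible. By (3) these images are nested as $p$ varies, so they all equal one space $E_j$. Thus $\alpha\mapsto(v_{j,p})$ is an isomorphism of representations onto $\bigoplus_jE_j^{I_j}$.

A matrix depends only on $|x|$, $|y|$ and $\langle x,y\rangle$ exactly when it is permutation invariant. By Schur's lemma, the invariant symmetric forms are the $K_M$ with symmetric $M_j$. Such a form is positive semidefinite exactly when all $M_j$ are. The diagonal is as stated because $\|\psi_j(x)\|=1$ for $j\le h(|x|)$.

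Finally, on $S_p$ the matrix $\phi_j$ is a multiple of the projection onto $V_{j,p}$. Taking traces, the multiple is $|S_p|/\dim V_{j,p}\ge1$. ∎

### 5.2 Kernel Methods and Generalization Bounds

For a sample $S$ of size $m$, let $R_S(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(x_i)$, where the $\sigma_i$ are independent uniform signs. The next two facts are standard [SSBD].

**Fact 2.** *For a normalized kernel $U$, stochastic gradient descent learns $H_U(B)$ from $O(L^2B^2/\epsilon^2)$ examples. The number of operations and kernel evaluations is polynomial in the sample size.*

**Fact 3.** *Suppose $|f|\le b$ for all $f\in\mathcal F$, and $\ell(0,y)$ is constant in $y$. With probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}|\mathcal L_{\mathcal D}(f)-\mathcal L_S(f)|=O\Big(L\,\mathbb E_SR_S(\mathcal F)+Lb\sqrt{\log(2/\delta)/m}\Big).$$

The condition on $\ell(0,y)$ costs nothing, since subtracting $\ell(0,y)$ from the loss does not change excess risks.

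A set $Z$ is *$t$-shattered* by $\mathcal F$ if there is $\tau:Z\to\mathbb R$ such that, for each $\omega\in\{\pm1\}^Z$, some $f_\omega\in\mathcal F$ satisfies $\omega(x)(f_\omega(x)-\tau(x))\ge t$ on $Z$. The largest size of such a set is $\mathrm{fat}_t(\mathcal F)$.

**Fact 4** (Dudley's integral with [MV, Theorem 1]). *There is an absolute $c\in(0,1)$ such that, for every class $\mathcal F$ bounded by $1$ and every $t_0\in(0,1)$,*

$$R_S(\mathcal F)=O\Big(t_0+\frac1{\sqrt m}\int_{t_0}^1\sqrt{\mathrm{fat}_{ct}(\mathcal F)\log(2/t)}\,dt\Big).$$

## References

[AK] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

[CMR] C. Cortes, M. Mohri, A. Rostamizadeh. Generalization bounds for learning kernels. *ICML*, 2010.

[Fil] Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin.*, 2016. arXiv:1406.0142.

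[HKS] A. Harrow, A. Kolla, L. Schulman. Dimension-free $L_2$ maximal inequality for spherical means in the hypercube. *Theory of Computing*, 2014.

[HSSZ] C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.*, 2024.

[KL] P. Kothari, R. Livni. On the expressive power of kernel methods and the efficiency of kernel learning by association schemes. *ALT*, 2020. arXiv:1902.04782.

[KMS] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

[Ły] R. Łyżwa. Dimension dependence and dimension-free $\ell^2$ estimates for variation seminorms of spherical means on the hypercube. arXiv:2605.18713, 2026.

[MV] S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.

[OD] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

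[SB] N. Srebro, S. Ben-David. Learning bounds for support vector machines with learned kernels. *COLT*, 2006.

[Sch] A. Schrijver. New code upper bounds from the Terwilliger algebra and semidefinite programming. *IEEE Trans. Inform. Theory*, 2005.

[SSBD] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[Val] F. Vallentin. Symmetry in semidefinite programs. *Linear Algebra Appl.*, 2009. arXiv:0706.4233.

[YC] Y. Ying, C. Campbell. Rademacher chaos complexities for learning the kernel problem. *Neural Computation*, 2010.

## A Proof of Theorem 1

We first reduce the theorem to inequalities between quadratic forms and solve the exact problem. We then establish the estimates on $\phi_j$ and prove the two bounds in part (b).

### A.1 Reduction to weights on layers

Call a kernel $U$ an *$\eta$-majorant* if

$$\sqrt{K[\alpha]}\le\sqrt{U[\alpha]}+\eta\|\alpha\|_1\qquad\text{for all }K\in\mathcal K_n\text{ and all }\alpha.\tag{4}$$

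**Lemma 2.** *The number $\kappa_n(\eta)^2$ is the minimum of $\max_xU(x,x)$ over all $\eta$-majorants. The minimum is attained by a kernel of the form*

$$U[\alpha]=\sum_p\sum_{j\le h(p)}u_{j,p}\|v_{j,p}\|^2,\qquad u_{j,p}\ge0,\tag{5}$$

*whose diagonal value on $S_p$ is $\sum_ju_{j,p}$.*

*Proof.* Inclusion of compact convex sets is equivalent to the inequality between their support functions. By (1), condition (4) thus says that $\mathcal J_n(1)\subseteq H_U(1)+\{g:\|g\|_\infty\le\eta\}$. The first claim follows from $H_U(1)=H_{U/\kappa^2}(\kappa)$ and compactness.

Condition (4) can be written as $U[\alpha]\ge(\max_K\sqrt{K[\alpha]}-\eta\|\alpha\|_1)_+^2$. The right side is unchanged by coordinate permutations. It is also unchanged by sign changes $\alpha_p\mapsto\pm\alpha_p$, since these preserve $\mathcal K_n$. Averaging $U$ over both operations preserves (4) and does not increase its largest diagonal entry. The average is invariant and vanishes between different layers, so it has the form (5) by Lemma 1. ∎

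### A.2 The optimal exact kernel

**Lemma 3.** *A kernel (5) is a $0$-majorant if and only if its weights are positive and $\sum_{p\in I_j}1/u_{j,p}\le1$ for every $j$.*

*Proof.* Assume the condition. Since $|M_j(p,q)|\le1$, Cauchy–Schwarz gives

$$K_M[\alpha]\le\sum_j\Big(\sum_p\|v_{j,p}\|\Big)^2\le U[\alpha].$$

Conversely, the vectors $v_{j,p}\in E_j$ can be prescribed freely. Fix $j$, take $v_{j,p}=z_pw$ for a unit vector $w$, and let the other degrees vanish. With $K=\phi_j$, condition (4) gives $(\sum_pz_p)^2\le\sum_pu_{j,p}z_p^2$ for all $z$. Hence $u_{j,p}\ge1$, and the choice $z_p=1/u_{j,p}$ gives the condition. ∎

Put $\theta=\pi/(n+2)$ and $\Lambda=1/(1-\cos\theta)$. For $0\le p\le n$ and $0\le j\le n/2$, define the positive numbers

$$s_p=\sin((p+1)\theta),\qquad c_j=\frac{\cos((j+\frac12)\theta)}{\sin(\theta/2)}.$$

Telescoping, together with $s_p=s_{n-p}$, gives

$$\sum_{p\in I_j}s_p=c_j,\qquad\sum_{j\le h(p)}c_j=\frac{\sin((h(p)+1)\theta)}{2\sin^2(\theta/2)}=\Lambda s_p.\tag{6}$$

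By (6), the weights $u_{j,p}=c_j/s_p$ satisfy Lemma 3 and give the constant diagonal $\Lambda$.

Conversely, let (5) be a $0$-majorant with diagonal at most $\kappa^2$. Lemma 3 and Cauchy–Schwarz give $\sum_{p\in I_j}s_p^2u_{j,p}\ge c_j^2$. Summing over $j$ and using (6),

$$\kappa^2\sum_ps_p^2\ \ge\ \sum_jc_j^2=\sum_ps_p\sum_{j\le h(p)}c_j=\Lambda\sum_ps_p^2.$$

Hence $\kappa_n(0)^2=\Lambda$. The resulting normalized kernel vanishes between different layers, and for $x,y\in S_p$ it equals

$$U^*(x,y)=\frac{2\sin(\theta/2)}{\sin((p+1)\theta)}\sum_{j=0}^{h(p)}\cos\big((j+\tfrac12)\theta\big)\,\phi_j(x,y).\tag{7}$$

### A.3 Smoothness and decay of the basic kernels

Fix $x\in S_p$ and $y\in\mathcal X_n$. Draw distinct $a_1,\dots,a_{h(p)}\in x$ uniformly, and independently draw distinct $b_1,\dots,b_{h(p)}\notin x$ uniformly. The variables $\xi_i=y_{a_i}-y_{b_i}\in\{0,\pm1\}$ are exchangeable. The product $\chi_\pi(x)\chi_\pi(y)$ does not depend on the orientation of the pairs, so

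$$\phi_j(x,y)=\mathbb E[\xi_1\cdots\xi_j]\qquad\text{if }y\in S_p\text{ and }j\le h(p).$$

Let $\Delta$ denote the forward difference operator.

**Lemma 4 (Smoothness in the degree).** *Let $x,y\in S_p$ and $r\in\{0,1\}$ with $r\le h(p)$. Put $A(s)=\phi_{2s+r}(x,y)$ for $0\le s\le N=\lfloor(h(p)-r)/2\rfloor$. Then*

$$\sum_{s<N}|\Delta A(s)|\le3,\qquad|\Delta^kA(s)|\le3^k\binom{s+k}{k}^{-1}\quad\text{for }s+k\le N.$$

*Proof.* Let $Z_0=\prod_{i\le r}\xi_i$. Group the following pairs into blocks of two, and put $Z_l=\xi_{r+2l-1}\xi_{r+2l}$ for $1\le l\le N$. Then

$$\Delta^kA(s)=\mathbb E\Big[Z_0Z_1\cdots Z_s\prod_{l=s+1}^{s+k}(Z_l-1)\Big].$$

For $T\subseteq\{s+1,\dots,s+k\}$, let $\mathcal E_T$ be the event that

- $Z_1,\dots,Z_s$ are nonzero,
- $Z_l=-1$ for $l\in T$, and
- $Z_l=0$ for the remaining $l\in\{s+1,\dots,s+k\}$.

The integrand has absolute value at most $2^{|T|}$ on $\mathcal E_T$, and it vanishes outside these events.

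If $Z_l=-1$, the two pairs of block $l$ have values $(y_a,y_b)=(1,0)$ and $(0,1)$, in some order. Exchanging their two $b$'s produces $(1,1)$ and $(0,0)$. This makes $Z_l=0$ and affects no other block. Performing the exchange in every block of $T$ is a measure-preserving bijection that maps $\mathcal E_T$ into $\mathcal E_\emptyset$. Since $\sum_T2^{|T|}=3^k$,

$$|\Delta^kA(s)|\le3^k\Pr[Z_1,\dots,Z_s\ne0,\ Z_{s+1}=\dots=Z_{s+k}=0].$$

For $k=1$ these events are disjoint as $s$ varies, which gives the first bound. By exchangeability, the $\binom{s+k}k$ placements of exactly $k$ zeros among $Z_1,\dots,Z_{s+k}$ are equally likely, which gives the second. ∎

**Lemma 5 (Decay between layers).** *For $x\in S_p$ and $y\in S_q$,*

$$|\phi_j(x,y)|\le\exp\big(-j\,|h(p)-h(q)|/n\big).$$

*Proof.* Complementing a point multiplies $\psi_j$ by $(-1)^j$. Apart from trivial cases, we may therefore assume $1\le j\le q\le p\le n/2$. Let $\Pi_x$ be the set of $j$-matchings with $\chi_\pi(x)\ne0$. Then

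$$\phi_j(x,y)^2\le\frac{|\Pi_x\cap\Pi_y|^2}{|\Pi_x||\Pi_y|}\le\frac{|\Pi_x\cap\Pi_y|}{|\Pi_x|}=\Pr[\xi_1\cdots\xi_j\ne0].$$

At most $q$ of the $p$ disjoint pairs $(a_i,b_i)$ meet $y$. By exchangeability, the probability is at most $\binom qj/\binom pj\le(q/p)^j\le e^{-2j(p-q)/n}$. ∎

We now group the degrees. Let $n_0=0$ and $n_{i+1}=\lfloor7n_i/6\rfloor+1$. A *window* is a nonempty set

$$W=\{2s+r:n_i\le s<n_{i+1}\}\cap[0,n/2],\qquad r\in\{0,1\}.$$

Write $j_W=2n_i+r$ for its least element. The windows partition the degrees, and $\max W\le7j_W/6$. Because the $n_i$ grow geometrically, there are $O(\log2n)$ windows, and

$$\sum_{W:\,j_W>k}1/j_W=O(1/k)\qquad\text{for }k\ge1.\tag{8}$$

**Lemma 6 (Few degrees control a window).** *Let $k\ge1$ be an integer and $\delta_k=(2k+1)2^{-k}$. For each $p$ and $W$, one can compute in time $\mathrm{poly}(n)$ a set $T_{p,W}\subseteq W\cap[0,h(p)]$ of size at most $k$ such that*

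$$\|v_{j,p}\|^2\le2\sum_{t\in T_{p,W}}\|v_{t,p}\|^2+\delta_k\|\alpha_p\|_1^2\qquad\text{for all }j\in W\text{ and all }\alpha.$$

*Proof.* If $W\cap[0,h(p)]$ has at most $k$ elements, take all of them. Otherwise its elements are $j_W+2t$ for $0\le t\le R$, where $k\le R\le n_i/6$.

Normalize so that $\|\alpha_p\|_1=1$, and put

$$F(t)=\|v_{j_W+2t,p}\|^2=\sum_{x,y\in S_p}\alpha(x)\alpha(y)\phi_{j_W+2t}(x,y).$$

Lemma 4 gives $|\Delta^kF|\le3^kk!/n_i^k$. Let $P$ be the polynomial of degree less than $k$ that agrees with $F$ at $0,\dots,k-1$. The discrete Taylor formula gives, for $0\le t\le R$,

$$|F(t)-P(t)|=\Big|\sum_{l=0}^{t-k}\binom{t-l-1}{k-1}\Delta^kF(l)\Big|\le\binom tk\frac{3^kk!}{n_i^k}\le2^{-k}.$$

Next choose $k$ nodes in $\{0,\dots,R\}$ whose Lagrange basis polynomials are bounded by $2$ in absolute value on this set. We find them by the exchange method for barycentric spanners [AK]. Start with any $k$ distinct nodes. If the polynomial of a node exceeds $2$ in absolute value at $t$, replace that node by $t$. This more than doubles the absolute Vandermonde determinant, which is an integer between $1$ and $R^{k^2}$. The process therefore stops after polynomially many steps, and the nodes do not depend on $\alpha$.

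Summing over these nodes $\tau$ and using $F\ge0$,

$$F(t)\le2\sum_\tau|P(\tau)|+2^{-k}\le2\sum_\tau F(\tau)+(2k+1)2^{-k}.$$

Take $T_{p,W}$ to be the set of degrees $j_W+2\tau$. ∎

### A.4 An approximate universal kernel

For each window put $\rho_W=kn/\max\{k,j_W\}$, so that $1\le\rho_W\le n$. Define

$$U_k[\alpha]=48\sum_p\sum_W\rho_W\sum_{t\in T_{p,W}}\|v_{t,p}\|^2.$$

**Lemma 7.** *The diagonal of $U_k$ is $O(nk)$, and $K[\alpha]\le U_k[\alpha]+7\delta_k\|\alpha\|_1^2$ for all $K\in\mathcal K_n$ and all $\alpha$.*

*Proof.* The windows with $j_W\le k$ contain at most $7k/6+1\le3k$ degrees in total. By (8), the diagonal is at most

$$48\Big(3kn+\sum_{W:\,j_W>k}k^2n/j_W\Big)=O(nk).$$

Let $K=K_M$. Put $\beta_p=\|\alpha_p\|_1$ and $\mu_{j,p}=\sqrt{M_j(p,p)}$, with $\mu_{j,p}=0$ for $p\notin I_j$. Since $\sum_j\mu_{j,p}^2\le1$, the triangle inequality gives

$$\sum_j\Big(\sum_p\mu_{j,p}z_p\Big)^2\le\Big(\sum_pz_p\Big)^2\qquad\text{for all }z\ge0.\tag{9}$$

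Since $M_j\succeq0$, we also have

$$K[\alpha]\le\sum_W\sum_{j\in W}\sum_{p,q}\mu_{j,p}\mu_{j,q}|\langle v_{j,p},v_{j,q}\rangle|.$$

For each $W$, partition the layers into *bands* according to the value of $\lfloor h(p)/\rho_W\rfloor$. A band has at most $2(\rho_W+1)\le4\rho_W$ layers. We split the sum into two parts.

*Distant bands.* Suppose the band indices of $p$ and $q$ differ by at least $2$. Then $|h(p)-h(q)|\ge\rho_W$, which forces $j_W>k$ and $\rho_W=kn/j_W$. Lemma 5 gives $|\langle v_{j,p},v_{j,q}\rangle|\le e^{-k}\beta_p\beta_q$ for $j\in W$. By (9), all these terms together contribute at most $e^{-k}\|\alpha\|_1^2\le\delta_k\|\alpha\|_1^2$.

*Equal or adjacent bands.* Let $I$ range over the bands of $W$. By $2ab\le a^2+b^2$, these terms contribute at most

$$3\sum_W\sum_{j\in W}\sum_I\Big(\sum_{p\in I}\mu_{j,p}\|v_{j,p}\|\Big)^2.$$

Put $g_{p,W}=(2\sum_{t\in T_{p,W}}\|v_{t,p}\|^2)^{1/2}$. Lemma 6 gives $\|v_{j,p}\|\le g_{p,W}+\sqrt{\delta_k}\beta_p$ for $j\in W$. The contribution is thus at most

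$$6\sum_W\sum_I\sum_{j\in W}\Big(\sum_{p\in I}\mu_{j,p}g_{p,W}\Big)^2+6\delta_k\sum_j\Big(\sum_p\mu_{j,p}\beta_p\Big)^2.$$

Apply (9) to both terms, and then Cauchy–Schwarz within each band. This gives the bound

$$6\sum_W\sum_I\Big(\sum_{p\in I}g_{p,W}\Big)^2+6\delta_k\|\alpha\|_1^2\le24\sum_W\rho_W\sum_pg_{p,W}^2+6\delta_k\|\alpha\|_1^2.$$

The right side equals $U_k[\alpha]+6\delta_k\|\alpha\|_1^2$. ∎

### A.5 The matching lower bound

**Lemma 8.** *Let $0<\eta\le1/2$ and $J=\lfloor\min\{n/16,\log(1/\eta)/51\}\rfloor$. Then $\kappa_n(\eta)^2\ge n(J+1)/64$.*

*Proof.* Let $U$ be an $\eta$-majorant of the form (5), with diagonal at most $\kappa^2$. Apply (4) with $K\equiv1$ and with $\alpha$ the indicator of one point from each layer. This gives $(n+1)/2\le\kappa\sqrt{n+1}$, which settles the case $J=0$.

Assume $J\ge1$, so that $n\ge16$. Let $q=\lfloor n/2\rfloor$ and fix $x_0\in S_q$. Let $\mathcal P$ be the set of integers in $[n/4,q]$, so that $|\mathcal P|\ge n/8$. For $p\in\mathcal P$, let $\nu_p$ be the uniform probability vector on the $p$-subsets of $x_0$. By (3),

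$$v_{i,p}(\nu_p)=\gamma_i(p,q)\,\psi_i(x_0)\qquad\text{for }i\le p.$$

The factors in (3) are at most $1$, so $\gamma_i(p,q)$ is nonincreasing in $i$. For $l<J$ they are at least $\frac38\cdot\frac7{16}\cdot\frac43>e^{-2}$. Hence $\gamma_j(p,q)\ge e^{-J}$ for $j\le J$.

*Isolating one degree.* Let $P_p=\exp(-\mathsf L_p/(2Jn))$, where $\mathsf L_p$ is the Johnson Laplacian on $S_p$. This matrix is symmetric and stochastic, so it does not increase $\ell_1$ norms. Its eigenvalue on $V_{i,p}$ is $\lambda_i=e^{-t_i}$, where $t_i=i(n+1-i)/(2Jn)$ is increasing for $i\le n/2$.

For $i\le2J$ we have $t_i\le1$ and $t_{i+1}-t_i\ge1/(4J)$. Hence $|\lambda_i-\lambda_j|\ge|i-j|/(4eJ)$ for $i,j\le2J$. For $0\le j\le J$, define

$$R_j(z)=\prod_{0\le i\le2J,\ i\ne j}\frac{z-\lambda_i}{\lambda_j-\lambda_i},\qquad Q_j(z)=(z/\lambda_j)^{40J}R_j(z).$$

Since $j!(2J-j)!\ge(2J)!/2^{2J}\ge(J/e)^{2J}$, the absolute values of the coefficients of $R_j$ sum to at most

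$$\frac{(8eJ)^{2J}}{j!\,(2J-j)!}\le(8e^2)^{2J}\le e^{9J}.$$

The corresponding sum for $Q_j$ is at most $e^{49J}$. We have $Q_j(\lambda_j)=1$, and $Q_j(\lambda_i)=0$ for every other $i\le2J$. For $2J<i\le n/2$ we have $\lambda_i/\lambda_j\le\lambda_{2J}/\lambda_J\le e^{-1/4}$, and so $|Q_j(\lambda_i)|\le e^{-10J}e^{9J}=e^{-J}$.

*Testing the majorant.* Take

$$\alpha=\sum_{p\in\mathcal P}\gamma_j(p,q)^{-1}Q_j(P_p)\nu_p.$$

Then $\|\alpha\|_1\le e^{50J}|\mathcal P|$. Since $\eta\le e^{-51J}$, we have $\eta\|\alpha\|_1\le|\mathcal P|/2$. For $p\in\mathcal P$ and $i\le p$,

$$v_{i,p}(\alpha)=Q_j(\lambda_i)\frac{\gamma_i(p,q)}{\gamma_j(p,q)}\psi_i(x_0).$$

In particular, $\phi_j[\alpha]=\|\sum_pv_{j,p}\|^2=|\mathcal P|^2$. Condition (4) with $K=\phi_j$ now gives

$$\frac{|\mathcal P|^2}{4}\le U[\alpha]\le\sum_{p\in\mathcal P}\big(u_{j,p}+e^{-2J}\kappa^2\big).$$

Sum this over $0\le j\le J$, using $\sum_ju_{j,p}\le\kappa^2$ and $(J+1)e^{-2J}\le1$. We obtain $(J+1)|\mathcal P|^2/4\le2|\mathcal P|\kappa^2$, which proves the lemma. ∎

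### A.6 Putting it all together

Section A.2 proves part (a). The kernel (7) is determined by $O(n^2)$ values, indexed by $|x|$ and $\langle x,y\rangle$. After tabulating falling factorials, each value takes $O(n^2)$ operations by (2). A query then takes time $O(n)$.

Lemma 8 gives the lower bound in (b). For the upper bound, use (7) if $\log(1/\eta)\ge n$. Otherwise choose $k=O(\log(1/\eta))$ with $7\delta_k\le\eta^2$. By Lemma 7, $U_k$ is an $\eta$-majorant with diagonal $O(nk)$. Dividing it by its largest diagonal entry gives the required Euclidean kernel, which can be tabulated in polynomial time by Lemma 6 and (2). ∎

## B Proof of Theorem 2

We determine the Rademacher complexity on every sample, give an algorithm for empirical risk minimization, and prove the lower bound.

### B.1 Generalization bounds for $\mathcal J_n(B)$

**Lemma 9.** *For all $x_1,\dots,x_m\in S_p$,*

$$\mathbb E_\sigma\max_j\Big\|\sum_a\sigma_a\psi_j(x_a)\Big\|^2=O(m).$$

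*Proof.* It suffices to treat the degrees $2s+r\le h(p)$ of one parity. Put $A_{ab}(s)=\phi_{2s+r}(x_a,x_b)$. The squared norm equals $m+Y_s$, where $Y_s=\sum_{a\ne b}\sigma_a\sigma_bA_{ab}(s)$ has mean zero. Define

$$\tau_s=\frac1{4m^2}\sum_{a\ne b}\sum_{l<s}|\Delta A_{ab}(l)|.$$

By Lemma 4, this is a nondecreasing sequence in $[0,1)$. Since $|A_{ab}|\le1$,

$$\mathbb E(Y_s-Y_t)^2=2\sum_{a\ne b}(A_{ab}(s)-A_{ab}(t))^2\le16m^2|\tau_s-\tau_t|.$$

Bonami's inequality [OD] states that $\|Y\|_{L_4}\le3\|Y\|_{L_2}$ for polynomials of degree two in independent signs. Thus $\|Y_s-Y_t\|_{L_4}\le12m|\tau_s-\tau_t|^{1/2}$.

Let $\pi_l(s)$ be the least $t$ with $\lfloor2^l\tau_t\rfloor=\lfloor2^l\tau_s\rfloor$. Then $\pi_0(s)=0$. For large $l$ we have $\tau_{\pi_l(s)}=\tau_s$, and hence $Y_{\pi_l(s)}=Y_s$. As $s$ varies, the pair $(\pi_l(s),\pi_{l-1}(s))$ takes at most $2^l$ values, and its two $\tau$-values differ by at most $2^{1-l}$.

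The expected maximum of $2^l$ variables is at most $2^{l/4}$ times their largest $L_4$ norm. Telescoping therefore gives

$$\mathbb E\max_sY_s\le\sum_{l\ge1}2^{l/4}\cdot12m\cdot2^{(1-l)/2}=O(m).\qquad∎$$

**Lemma 10.** *If a sample $S$ of size $m$ has $m_p$ points in $S_p$, then*

$$R_S(\mathcal J_n(B))=\Theta\Big(\frac Bm\sum_p\sqrt{m_p}\Big).$$

*Proof.* Let $\alpha=\sum_a\sigma_a\mathbf 1_{\{x_a\}}$. For $f\in H_K(B)$ with $K\in\mathcal K_n$, equation (1) and Lemma 1 give

$$\langle f,\alpha\rangle\le B\sum_p\sqrt{K[\alpha_p]}\le B\sum_p\max_j\|v_{j,p}\|.$$

Lemma 9 yields the upper bound. For the lower bound, take $f$ equal on each $S_p$ to $B$ times the sign of $\sum_{a:\,x_a\in S_p}\sigma_a$, and apply Khintchine's inequality. ∎

### B.2 An efficient proper algorithm

**Lemma 11.** *An $\epsilon$-approximate minimizer of $\mathcal L_S$ over $\mathcal J_n(B)$ can be computed in time $\mathrm{poly}(n,m,\log(2LB/\epsilon))$.*

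*Proof.* Let $Z$ be the set of distinct sample points. The restriction of $H_K(1)$ to $Z$ is $\{z:zz^\top\preceq K|_Z\}$. By Lemma 1, the task is to minimize $\frac1m\sum_a\ell(Bz(x_a),y_a)$ over $(M,z)$ subject to

$$M_j\succeq0,\qquad\sum_{j\le h(p)}M_j(p,p)\le1,\qquad\begin{pmatrix}1&z^\top\\z&K_M|_Z\end{pmatrix}\succeq0.$$

This convex program has $O(n^3+m)$ variables, and its coefficients are given by (2). All feasible coordinates lie in $[-1,1]$.

At the point $M_j=I/(n+2)$, $z=0$, the diagonal sums are at most $1/2$, and $K_M\succeq I/(n+2)$ by Lemma 1. Since $|\phi_j|\le1$, the feasible set contains a ball of radius $1/\mathrm{poly}(n,m)$ around this point. The objective is $LB$-Lipschitz. The ellipsoid method therefore finds a feasible $\epsilon$-optimal point in the stated time.

Output $f(x)=B\,K_M(x,Z)(K_M|_Z)^+z$, where $+$ denotes the pseudoinverse. This function equals $Bz$ on $Z$, and its squared norm is $B^2z^\top(K_M|_Z)^+z\le B^2$. ∎

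### B.3 Lower bounds from sign patterns

The following is the usual argument of Assouad.

**Lemma 12.** *Suppose $\mathcal F$ realizes every vector in $\{\pm1\}^d$ on some $d$ points. For labels $\pm1$ and $\epsilon\le1/20$, learning $\mathcal F$ under the hinge loss or the absolute loss requires $\Omega(d/\epsilon^2)$ examples.*

*Proof.* Put $\gamma=10\epsilon$ and draw $\omega\in\{\pm1\}^d$ uniformly. Let $x$ be uniform on the $d$ points, with $\mathbb E[y\mid x_i]=\gamma\omega_i$.

For both losses, the conditional risk of $z\in[-1,1]$ is $1-\gamma\omega_iz$, and clipping to $[-1,1]$ never increases the loss. The optimal risk is thus $1-\gamma$, and it is attained in $\mathcal F$. The excess risk of the output is at least $\gamma X$, where $X$ is the fraction of points at which its sign differs from $\omega$.

Flipping one $\omega_i$ changes the law of the sample by Kullback–Leibler divergence $\frac md\gamma\log\frac{1+\gamma}{1-\gamma}\le3m\gamma^2/d$. If $m\le d/(150\gamma^2)$, Pinsker's inequality bounds the total variation distance by $0.1$. Each sign is then wrong with probability at least $0.45$, so $\mathbb EX\ge0.45$. Hence $\Pr[X>0.1]\ge0.35/0.9>1/3$, and on this event the excess risk exceeds $\epsilon$. ∎

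### B.4 Putting it all together

Lemma 10 and Jensen's inequality give $\mathbb E_SR_S(\mathcal J_n(B))=O(B\sqrt{N(\mathcal D)/m})$. Functions in $\mathcal J_n(B)$ are bounded by $B$. The upper bound therefore follows from Fact 3 and Lemma 11, run with accuracy $\epsilon/2$.

The class $\mathcal J_n(1)$ realizes all sign patterns on $n+1$ points, one from each layer. Learning $\mathcal J_n(B)$ to accuracy $\epsilon$ under the loss $L|z-By|-LB$ is equivalent to learning $\mathcal J_n(1)$ to accuracy $\epsilon/(LB)$ under the absolute loss. Lemma 12 gives the lower bound. ∎

## C Proof of Theorem 3

Both bounds follow from estimates on the size of shattered sets.

### C.1 An upper bound on the shattering dimension

The covariance used below is modeled on the covariance bound for the Gram–Schmidt walk [HSSZ]. Here a Gaussian vector suffices.

**Lemma 13.** *If $A=B/t\ge1$, then $\mathrm{fat}_t(\mathcal J_n(B))=O(A^2+nA\log(2nA))$.*

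*Proof.* Let $Z$ be a $t$-shattered set of size $d\ge1$, with $d_p$ points in $S_p$. For $\alpha$ supported on $Z$ with sign pattern $\omega$, we have $\langle f_\omega-f_{-\omega},\alpha\rangle\ge2t\|\alpha\|_1$. By (1),

$$\|\alpha\|_1\le A\max_{K\in\mathcal K_n}\sqrt{K[\alpha]}.\tag{10}$$

*The test vector.* Apply Lemma 6 with $k=O(\log2d)$ chosen so that $\delta_k\le1/d$. Put

$$T_p=\bigcup_WT_{p,W},\qquad D=2\max_p|T_p|=O(\log(2n)\log(2d)).$$

On $\mathbb R^Z$ define $G[\alpha]=\frac2D\sum_p\sum_{i\in T_p}\|v_{i,p}\|^2$. The matrix $G$ is positive semidefinite, vanishes between layers, and has diagonal at most $1$. Since $\|\alpha\|_1^2\le d\|\alpha\|_2^2$, Lemma 6 gives

$$\|v_{j,p}(\alpha)\|^2\le D\,(I+G)[\alpha]\qquad\text{for all }j,p\text{ and all }\alpha\in\mathbb R^Z.\tag{11}$$

Let $\alpha$ be a centered Gaussian vector with covariance $(I+G)^{-1}$. The coordinate $\alpha(x)$ has variance at least $1/(1+G(x,x))\ge1/2$, so

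$$\mathbb E\|\alpha\|_1\ge d/\sqrt\pi.\tag{12}$$

For fixed $j$, the vectors $v_{j,p}$ are centered Gaussians, independent across $p$. The covariance of $v_{j,p}$ has operator norm at most $D$ by (11). Its trace is at most $d_p$, because $(I+G)^{-1}\preceq I$.

*Controlling all kernels.* Put $w_p=d_p+(n+1)D$ and

$$\Gamma=\max_j\ \max_{b\in\mathbb R^{n+1},\ \|b\|_2=1}\Big\|\sum_pb_pw_p^{-1/2}v_{j,p}\Big\|.$$

For fixed $j$ and $b$, the vector inside the norm has a covariance of trace at most $1$ and operator norm at most $1/(n+1)$. Its norm thus has mean at most $1$. By Gaussian concentration, the norm is subgaussian about its mean with variance proxy $1/(n+1)$.

Restricting $b$ to a $1/2$-net of the sphere of size at most $5^{n+1}$ loses a factor of at most $2$. At most $10^{n+1}$ pairs $(j,b)$ remain, so

$$\mathbb E\,\Gamma\le2\big(1+\sqrt{2\log10}\big)<7.$$

For every $j$ and $z$ we have $\|\sum_pz_pv_{j,p}\|^2\le\Gamma^2\sum_pw_pz_p^2$. Write each $M_j$ as a sum of matrices $zz^\top$. Then every $K_M\in\mathcal K_n$ satisfies

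$$K_M[\alpha]\le\Gamma^2\sum_pw_p\sum_{j\le h(p)}M_j(p,p)\le\Gamma^2\big(d+(n+1)^2D\big).$$

Taking expectations in (10) and using (12),

$$d\le7\sqrt\pi\,A\big(\sqrt d+(n+1)\sqrt D\big).$$

Since $D=O(nd)$, this first gives $\log2d=O(\log2nA)$. Hence $\sqrt D=O(\log2nA)$, and the same inequality gives $d=O(A^2+nA\log(2nA))$. ∎

### C.2 Large shattered sets

**Lemma 14.** *For $1\le B\le2^{n/2}$, the class $\mathcal J_n(B)$ realizes all $\pm1$ patterns on some set of $\Omega(nB+B^2)$ points.*

*Proof.* Functions of $|x|$ realize all patterns on $n+1$ points, and the identity kernel does so on $\lfloor B^2\rfloor$ points. This suffices if $B<2$, $B>n$ or $n<4$.

Otherwise let $N$ be the power of two in $(n/4,n/2]$, and put $k=\min\{\lfloor B/2\rfloor,N-1\}=\Omega(B)$. Take distinct nonconstant rows $r_1,\dots,r_k\in\{\pm1\}^N$ of the Sylvester–Hadamard matrix. They are orthogonal, and each sums to zero. Consider the points

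$$x_{s,i}=\Big(\frac{\mathbf 1+r_i}2,\ 1^s0^{n-N-s}\Big)\in S_{N/2+s},\qquad0\le s\le n-N,\quad1\le i\le k.$$

There are at least $kn/2$ of them.

Given signs $\omega_{s,i}$, let $\zeta_{N/2+s}=(\omega_{s,i})_{i\le k}/\sqrt k$, and let $\zeta_p=0$ on the other layers. The feature map

$$\Phi(x)=\zeta_{|x|}\otimes\frac{2x-\mathbf 1}{\sqrt n}$$

defines a Euclidean kernel. The vector $w=\frac{\sqrt{kn}}N\sum_ie_i\otimes(r_i,0)$ satisfies $\langle w,\Phi(x_{s,i})\rangle=\omega_{s,i}$, and $\|w\|^2=k^2n/N\le4k^2\le B^2$.

All patterns are therefore realized on $\Omega(nB)$ points. This suffices because $B\le n$. ∎

### C.3 Putting it all together

Lemmas 12 and 14 give the lower bound.

For the upper bound, compute $\hat f$ by Lemma 11 with accuracy $\epsilon/4$, and output its clipping $\bar f$ to $[-1,1]$. Let $\mathcal F$ be the class of all clipped functions from $\mathcal J_n(B)$. If $\mathcal F$ $t$-shatters a set with levels $\tau$, then $-1\le\tau-t<\tau+t\le1$, so the unclipped functions shatter it as well. Lemma 13 therefore bounds $\mathrm{fat}_t(\mathcal F)$, and Fact 4 gives

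$$R_S(\mathcal F)=O\left(t_0+\frac{B\log^{3/2}(2/t_0)+\sqrt{nB\log(2nB)}}{\sqrt m}\right).$$

Take $t_0$ to be a small constant times $\epsilon$, and take $m$ as in the theorem with a large enough constant. By Fact 3, with probability at least $5/6$ the two risks differ by at most $\epsilon/4$ throughout $\mathcal F$.

Let $f^*$ minimize the risk over the compact set $\mathcal J_n(B)$. Its loss lies in $[0,B+1]$, so Hoeffding's inequality gives $\mathcal L_S(f^*)\le\mathcal L_{\mathcal D}(f^*)+\epsilon/4$ with probability at least $5/6$. Clipping does not increase the hinge loss. Hence, with probability at least $2/3$,

$$\mathcal L_{\mathcal D}(\bar f)\le\mathcal L_S(\bar f)+\frac\epsilon4\le\mathcal L_S(\hat f)+\frac\epsilon4\le\mathcal L_S(f^*)+\frac\epsilon2\le\mathcal L_{\mathcal D}(f^*)+\epsilon.\qquad∎$$
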